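\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\e}{\mathbb{E}}

\title[Inestimability in Tensor Curie-Weiss Models]{A Short Proof of
Inestimability in Tensor Curie-Weiss Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mukherjee proved that one sample from the $p$-spin Curie-Weiss model does not
allow consistent joint estimation of the inverse temperature $\beta$ and the
interaction order $p$. That proof relies on sharp asymptotics of the partition
function. We give a short, self-contained proof which needs only convexity and
the Chernoff bound, and which bounds the error probability from below for every
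number of spins. The same two tools recover Mukherjee's results for known
$\beta$. We also show that the countable set of values of $\beta$ excluded from
those results can be taken to be empty, which answers a question left open there.
\end{abstract}

\maketitle

\section{Introduction}

The Ising model describes binary variables which influence one another in pairs.
Its tensor versions let the variables interact in groups of size $p$. When all
groups interact equally strongly, one obtains the $p$-spin Curie-Weiss model:
\begin{equation}\label{cw}
 \p_{\beta,p}(\bm x):=\frac{e^{\beta N\bar x^p}}{Z_N(\beta,p)},
 \qquad \bm x\in\{-1,1\}^N,\quad \bar x:=\frac1N\sum_{i=1}^N x_i .
\end{equation}
Here $\beta>0$ is the \emph{inverse temperature}, the integer $p\ge2$ is the
\emph{interaction order}, and $Z_N(\beta,p)$ is the \emph{partition function}.

Most work on inference from a single sample of an Ising model treats $p$ as given
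(see \cite{Ch,BM,GM} for pairwise models and \cite{MSB,MSB2,MSW} for tensor
models). Mukherjee \cite{M} asked whether $p$ itself can be recovered in
\eqref{cw}. The main theorem of \cite{M} says that $(\beta,p)$ cannot be
estimated consistently on a set of parameters sharing the same limiting
magnetization $m$. Following an idea of Ghosal and Mukherjee \cite{GM} for $p=2$,
it is proved by showing that the law $\q$ of independent spins with mean $m$ is
contiguous to each of the corresponding models. This is the only earlier proof we
know of. Its difficult step is the evaluation of $Z_N(\beta,p)$ up to a constant
factor, which is quoted from \cite{MSB}. There it requires a classification of
the maximizers of the mean-field function, concentration in a shrinking window, a
Riemann sum approximation and a saddle point analysis. Contiguity is then deduced
by a Taylor expansion and the central limit theorem.

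In this paper we keep the measure $\q$, but need none of these steps. We show by
convexity that, once the tangent lines at $m$ are subtracted, the energy is at
most a fraction $\theta<1$ of the entropy cost. The Chernoff bound turns this
into the pointwise inequality
\[
 \p_{\beta,p}(\bm x)\ge\frac{1-\theta}{4}\,\q(\bm x)
 \qquad\text{for all $N$ and all $\bm x$ with $\bar x\ge0$.}
\]
Two models with the same $m$ therefore have a fixed amount of mass in common, and
no estimator can separate them. The entire proof consists of Lemmas \ref{gap} and
\ref{minor} and the paragraph following them.

When $\beta$ is known, \cite{M} identifies a threshold $\beta^*(p)$ such that $p$
is inestimable if $\beta<\beta^*(p)$, and estimable if $\beta>\beta^*(p)$,
provided that $\beta$ avoids a countable exceptional set. The determination of
this set is posed there as an open problem. We derive both results from our two
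lemmas, and prove that the exceptional set is empty.

\section{Impossibility of Estimating $\beta$ and $p$ Together}

For $x\in[-1,1]$, let
\[
 I(x):=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2=\sum_{k=2,4,\ldots}c_kx^k,
 \qquad c_k:=\frac1{k(k-1)},
\]
and put $H_{\beta,p}(x):=\beta x^p-I(x)$. For $m\in[0,1)$, let $\Theta_m$ consist
of the pairs $(\beta,p)$, with $\beta>0$ and $p\ge3$ an integer, for which $m$ is
the unique maximizer of $H_{\beta,p}$ on $[0,1]$. An estimator is any function of
a single sample $\bm X$ from \eqref{cw}.

\begin{theorem}[{\cite[Theorem 1]{M}}]\label{main}
If $m\in[0,1)$ and $|\Theta_m|\ge2$, then no sequence of estimators of
$(\beta,p)$ is consistent on $\Theta_m$.
\end{theorem}

Set $h:=I'(m)=\tanh^{-1}(m)$, and let $\q(\bm x)\propto e^{hN\bar x}$ be the law
of $N$ independent signs with mean $m$. On $[-1,1]$, define
\[
 G(x):=\beta(x^p-m^p)-h(x-m),\qquad K(x):=I(x)-I(m)-h(x-m).
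\]
The function $K$ is convex with minimum $K(m)=0$. It is the relative entropy of a
sign with mean $x$ with respect to a sign with mean $m$. The proof of Theorem
\ref{main} rests on the following comparison.

\begin{lemma}\label{gap}
If $(\beta,p)\in\Theta_m$, then there is $\theta\in(0,1)$ such that
\begin{equation}\label{GK}
 0\le G(x)\le\theta K(x)\qquad\text{for all }x\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
By continuity, it suffices to consider $x\in(0,1]$. If $m=0$, the ratio
$G/K=\beta x^p/I(x)$ is continuous on $(0,1]$, takes values in $(0,1)$ because
$H_{\beta,p}<0$ there, and tends to $0$ as $x\to0$ because $p\ge3$. Take $\theta$
to be its maximum.

Now let $m>0$, so that $H_{\beta,p}'(m)=0$ and
$H_{\beta,p}(m)>H_{\beta,p}(0)=0$. The first relation says that
$\beta m^p=mh/p$. If we define $r$ by $I(m)=mh/r$, the second says that $p<r$.
Write $u:=x/m$, and for $s>1$ let
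\[
 \psi(s):=\frac{u^s-1-s(u-1)}{s-1}=\frac{u^s-u}{s-1}+1-u .
\]
Bernoulli's inequality gives $\psi\ge0$. We use the convexity of $s\mapsto u^s$
twice. First, its chord slopes are non-decreasing, so $\psi(p)\le\psi(r)$.
Second, the probability weights $c_km^k/I(m)$ give $k$ the mean $mI'(m)/I(m)=r$,
so Jensen's inequality yields $I(x)=\sum_kc_km^ku^k\ge I(m)u^r$. Substituting, we
get
\[
 G(x)=mh\Big(1-\frac1p\Big)\psi(p)
 \qquad\text{and}\qquad
 K(x)\ge mh\Big(1-\frac1r\Big)\psi(r).
\]
Hence \eqref{GK} holds with $\theta=(1-1/p)/(1-1/r)<1$.
\end{proof}

\begin{lemma}\label{minor}
Let $\beta>0$, $p\ge2$ and $m\in[0,1)$ satisfy \eqref{GK} with some
$\theta\in(0,1)$. Then
\[
 \p_{\beta,p}(\bm x)\ge\frac{1-\theta}{4}\,\q(\bm x)
 \qquad\text{for all $N\ge1$ and all $\bm x$ with $\bar x\ge0$.}
\]
\end{lemma}

\begin{proof}
The Chernoff bound for independent signs \cite[Theorem 1]{H} reads
\begin{equation}\label{chernoff}
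 \q(\bar X\ge a)\le e^{-NK(a)}\ \text{ for } a\in[m,1],\qquad
 \q(\bar X\le a)\le e^{-NK(a)}\ \text{ for } a\in[-1,m].
\end{equation}
(Indeed, on either event, the law of independent signs with mean $a$ has density
at least $e^{NK(a)}$ with respect to $\q$.) Since $K$ is continuous and monotone
on each side of $m$, it follows that $\q(NK(\bar X)\ge t)\le2e^{-t}$ for $t>0$.
Therefore
\[
 \e_\q\, e^{\theta NK(\bar X)}
 \le1+\int_0^\infty\theta e^{\theta t}\cdot 2e^{-t}\,dt\le\frac2{1-\theta}.
\]
By the definitions of $\q$ and $G$,
\begin{equation}\label{tilt}
 \p_{\beta,p}(\bm x)=\frac{e^{NG(\bar x)}}{W}\,\q(\bm x)
\end{equation}
for a normalizing constant $W$. Also
$\p_{\beta,p}(\bm x)\ge\p_{\beta,p}(-\bm x)$ whenever $\bar x\ge0$. Together with
the upper bound in \eqref{GK}, this gives
\[
 \frac12\le\p_{\beta,p}(\bar X\ge0)
 \le\frac{\e_\q\, e^{\theta NK(\bar X)}}{W}\le\frac{2}{(1-\theta)W}.
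\]
Thus $W\le4/(1-\theta)$, and the lemma follows from \eqref{tilt}, as $G\ge0$ on
$[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take distinct points $(\beta_1,p_1),(\beta_2,p_2)\in\Theta_m$ with disjoint
neighborhoods $B_1,B_2$, and let $\theta$ be the larger of their two constants
from Lemma \ref{gap}. We have $\q(\bar X\ge0)\ge1/2$, because $h\ge0$. At every
$\bm x$, an estimator $T_N$ misses at least one of $B_1,B_2$. So by Lemma
\ref{minor}, for every $N$,
\begin{equation}\label{twopoint}
 \sum_{i=1}^2\p_{\beta_i,p_i}(T_N\notin B_i)
 \ge\sum_{\bm x}\min_{i=1,2}\p_{\beta_i,p_i}(\bm x)
 \ge\frac{1-\theta}4\,\q(\bar X\ge0)\ge\frac{1-\theta}8 .
\end{equation}
Consistency would force the left side to tend to $0$.
\end{proof}

\begin{remark}\label{ponly}
If $p_1\ne p_2$, we may take $B_i=\mathbb R\times(p_i-\frac12,p_i+\frac12)$ in
\eqref{twopoint}. So even $p$ alone is inestimable when $\beta$ is unknown.
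\end{remark}

\begin{remark}\label{stationary}
For $m\in(0,1)$, the proof of Lemma \ref{gap} used only that $p\ge2$,
$H_{\beta,p}'(m)=0$ and $H_{\beta,p}(m)>0$. Under these conditions, \eqref{GK}
and $K''\ge1$ give
\begin{equation}\label{quad}
 H_{\beta,p}(m)-H_{\beta,p}(x)=K(x)-G(x)\ge\frac{1-\theta}2\,(x-m)^2
 \qquad\text{for }x\in[0,1].
\end{equation}
So a stationary point in $(0,1)$ at which $H_{\beta,p}$ is positive is
automatically its unique maximizer on $[0,1]$.
\end{remark}

This leads to an explicit form of the description of $\Theta_m$ in
\cite[Propositions 1 and 2]{M}. For $m\in(0,1)$ and $p\ge2$, let
\[
 r(m):=\frac{m\tanh^{-1}(m)}{I(m)},\qquad
 \beta^*(p):=\inf_{0<x\le1}\frac{I(x)}{x^p}.
\]
Thus $\beta^*(p)$ is the largest $\beta$ for which $H_{\beta,p}\le0$ on $[0,1]$,
which is the threshold used in \cite{M}.

\begin{prop}\label{sets}
We have $\Theta_0=\{(\beta,p):p\ge3,\ 0<\beta<\beta^*(p)\}$, and for
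$m\in(0,1)$,
\[
 \Theta_m=\Big\{\Big(\frac{\tanh^{-1}(m)}{pm^{p-1}},\,p\Big):3\le p<r(m)\Big\},
\]
where $p$ runs over integers.
\end{prop}

The proof is in Appendix \ref{appA}. In particular, Theorem \ref{main} applies
exactly when $m=0$ or $r(m)>4$. Note that $r(m)\to\infty$ as $m\to1$.

\begin{remark}
The extension in \cite{M} to Erd\H os-R\'enyi Ising models also follows directly.
In these models, $p\ge3$ and the exponent in \eqref{cw} is replaced by
$\beta\alpha^{-1}N^{1-p}\sum A_{i_1\ldots i_p}x_{i_1}\cdots x_{i_p}$, where the
$N^p$ entries of $\bm A$ are independent Bernoulli variables with fixed mean
$\alpha\in(0,1)$. Hoeffding's inequality \cite[Theorem 2]{H} shows that, for each
$\bm x$,
\[
 \Big|\sum(A_{i_1\ldots i_p}-\alpha)x_{i_1}\cdots x_{i_p}\Big|\le N^{(p+1)/2}
\]
except with probability at most $2e^{-2N}$. As $\sum_N2^Ne^{-2N}<\infty$, almost
surely this holds for all $\bm x$ once $N$ is large. The two exponents then
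differ by at most $\beta/\alpha$, so the new mass function is at least
$e^{-2\beta/\alpha}\,\p_{\beta,p}$. Hence, for large $N$, \eqref{twopoint} holds
with a smaller positive constant for every estimator based on $\bm X$ alone.
\end{remark}

\section{Estimation of $p$ for Known $\beta$}

We now fix a known $\beta>0$ and, in the notation of \cite{M}, write
\[
 U_\beta:=\{p\ge2:\beta^*(p)>\beta\},\qquad
 L_\beta:=\{p\ge2:\beta^*(p)<\beta\}.
\]
The definition of $\beta^*$ shows that it is non-decreasing. So $U_\beta$ is
empty or infinite, and $L_\beta$ is an initial segment of $\{2,3,\ldots\}$.

\begin{theorem}[{\cite[Theorem 2]{M}}]
If $U_\beta\ne\emptyset$, then no sequence of estimators of $p$ is consistent on
$U_\beta$.
\end{theorem}

\begin{proof}
For $p\in U_\beta$, \eqref{GK} holds with $m=0$ and $\theta=\beta/\beta^*(p)$.
Hence \eqref{twopoint} applies to any two elements of $U_\beta$, with the
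neighborhoods of Remark \ref{ponly}.
\end{proof}

If $p\in L_\beta$, the maximum of $H_{\beta,p}$ on $[0,1]$ is positive. It is
attained in $(0,1)$, since $H_{\beta,p}(0)=0$ and $H_{\beta,p}'(x)\to-\infty$ as
$x\to1$. By Remark \ref{stationary} the maximizer is unique; call it
$m_*(\beta,p)$. The exceptional set of \cite{M} consists of those $\beta$ for
which two different orders in $L_\beta$ have the same maximizer. The next
proposition, proved in Appendix \ref{appB}, shows that there is no such $\beta$.
In particular, the additional region of inestimability considered in
\cite[Theorem 3]{M} is always empty.

\begin{prop}\label{mono}
For every $\beta>0$, the map $p\mapsto m_*(\beta,p)$ is strictly increasing on
$L_\beta$.
\end{prop}

The estimator proposed in \cite{M} therefore works on all of $L_\beta$. To define
it, fix $\delta>0$, and let $\hat p$ minimize $|m_*(\beta,q)^2-\bar X^2|$ over
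those $q\in L_\beta$ for which $(2\beta+\delta)|\bar X|^{q-2}\ge1$. Ties are
broken arbitrarily, and $\hat p:=2$ if there is no minimizer.

\begin{theorem}
For all $\beta,\delta>0$ and $p\in L_\beta$, there is $C>0$ such that
$\p_{\beta,p}(\hat p=p)\ge1-e^{-CN}$ for all large $N$.
\end{theorem}

\begin{proof}
Let $m:=m_*(\beta,p)$. By Proposition \ref{mono}, the points $m_*(\beta,q)$ with
$q\in L_\beta\setminus\{p\}$ are bounded away from $m$. Moreover
$\beta m^p>I(m)\ge m^2/2$, so $(2\beta+\delta)m^{p-2}>1$. Hence there is
$\varepsilon>0$ such that $\hat p=p$ whenever
$\big||\bar X|-m\big|<\varepsilon$.

By Remark \ref{stationary}, both \eqref{GK} and \eqref{quad} hold. Since $G\ge0$
on $[0,1]$, the constant in \eqref{tilt} satisfies $W\ge\q(\bar X\ge0)\ge1/2$. So
for $a\in[0,1]$, by \eqref{chernoff} and \eqref{quad},
\[
 \p_{\beta,p}(\bar X=-a)\le\p_{\beta,p}(\bar X=a)
 \le2e^{N(G(a)-K(a))}\le2e^{-(1-\theta)N(a-m)^2/2}.
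\]
As $\bar X$ takes only $N+1$ values, we conclude that
$\p_{\beta,p}(\hat p\ne p)\le2(N+1)e^{-(1-\theta)N\varepsilon^2/2}$.
\end{proof}

\section{Acknowledgement}

The problem, the sets $\Theta_m$ and the estimator $\hat p$ are due to Mukherjee
\cite{M}, and the comparison with a product measure comes from \cite{GM,M}.
Bounded log-partition functions were used to rule out consistent estimation in
\cite{BM,MSB2}. The general tools above are classical. The bound
$I(mu)\ge I(m)u^r$ is the weighted arithmetic-geometric mean inequality, as used
in geometric programming \cite{DPZ}. The exponential moment bound for a fraction
$\theta<1$ of a rate function is standard in large deviations
\cite[Section 5.1]{DZ}. The first inequality in \eqref{twopoint} is Le Cam's
two-point bound.

\appendix

\section{Proof of Proposition \ref{sets}}\label{appA}

If $(\beta,p)\in\Theta_0$, Lemma \ref{gap} gives
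$\beta\le\theta\beta^*(p)<\beta^*(p)$. Conversely, $\beta<\beta^*(p)$ implies
that $H_{\beta,p}<0$ on $(0,1]$, so that $0$ is the unique maximizer.

Now let $m\in(0,1)$ and $p\ge3$. By Remark \ref{stationary},
$(\beta,p)\in\Theta_m$ if and only if $H_{\beta,p}'(m)=0$ and $H_{\beta,p}(m)>0$.
The first condition means that $\beta=h/(pm^{p-1})$. When it holds,
$H_{\beta,p}(m)=mh\,(1/p-1/r(m))$, which is positive exactly when $p<r(m)$. \qed

\section{Proof of Proposition \ref{mono}}\label{appB}

Let $q\in L_\beta$ with $q\ge3$, and put $m:=m_*(\beta,q)$. Then
$q-1\in L_\beta$, and we must show that $m_*(\beta,q-1)<m$.

We first claim that $m>1-1/q$. Proposition \ref{sets} gives $q<r(m)$. Also
$I(m)\ge m^2/2$, and $\tanh^{-1}(x)/x$ increases on $(0,1)$. So $m\le1-1/q$ would
imply
\[
 q<r(m)\le\frac{2\tanh^{-1}(m)}m\le\frac q{q-1}\log(2q-1),
\]
that is, $e^{n}<1+2n$ for $n:=q-1$. This is false, since
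$e^n>1+n+n^2/2\ge1+2n$ for $n\ge2$. The claim follows.

Now write
\[
 H_{\beta,q-1}(x)=H_{\beta,q}(x)+\beta x^{q-1}(1-x).
\]
The last term has derivative $\beta x^{q-2}(q-1-qx)$, which is negative on
$[m,1]$ by the claim. As $m$ is an interior maximizer of $H_{\beta,q}$, we obtain
$H_{\beta,q-1}(x)<H_{\beta,q-1}(m)$ for $x\in(m,1]$, and also
$H_{\beta,q-1}'(m)<0$. So no point of $[m,1]$ maximizes $H_{\beta,q-1}$ on
$[0,1]$, and hence $m_*(\beta,q-1)<m$. \qed

\end{document}
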